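\documentclass[a4paper,12pt,abstract=true]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the quasi-Hadamard differentiability of expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer and Z\"ahle \cite{KZ} proved that the expectile functional is quasi-Hadamard differentiable for the $L^1$-norm at every distribution function that has a finite mean and is continuous at its expectile. We derive their theorem from one inequality and one passage to the limit, by inserting the proposed linear approximation into the equation that defines the expectile. No preliminary convergence result for the perturbed expectiles is needed. The same inequality yields an explicit remainder bound, and with it Fr\'echet differentiability for the Wasserstein-$1$ metric.
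\end{abstract}


\section{Introduction}\label{sec:intro}

Fix $\alpha\in(0,1)$, and write $\F_1$ for the set of distribution functions on $\R$ with a finite first absolute moment. Put $U_\alpha(x):=\alpha x^+-(1-\alpha)(-x)^+$ and
\[
    \cU_\alpha(F)(t):=\int U_\alpha(y-t)\,dF(y),\qquad F\in\F_1,\ t\in\R.
\]
The function $\cU_\alpha(F)$ has exactly one zero (see Lemma \ref{lem}). This zero is the {\em $\alpha$-expectile} of $F$ and will be denoted by $\cR_\alpha(F)$. The notion goes back to Newey and Powell \cite{NP}. Its use in risk management rests on the fact that it defines a coherent risk measure for $\alpha\ge1/2$; see Bellini et al.\ \cite{BKMR}.

Our subject is the main theorem of Kr\"atschmer and Z\"ahle \cite[Theorem 2.3]{KZ}, which linearizes $\cR_\alpha:\F_1\to\R$ at each $F$ that is continuous at $\cR_\alpha(F)$. Through the functional delta-method it leads to limit distributions and bootstrap results for plug-in estimators. An earlier theorem of Kr\"atschmer et al.\ \cite[Theorem 2.4]{KSZ} treats general law-invariant coherent risk measures, but for weighted sup-norms and piecewise continuously differentiable $F$. For i.i.d.\ data, Holzmann and Klar \cite{HK} obtained the asymptotics of sample expectiles from the theory of M-estimators.

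The proof in \cite[Section 5]{KZ} first confines the perturbed expectiles to a compact interval, using a continuity theorem from \cite{BKMR}. It then establishes Hadamard differentiability of the map that sends a monotone function to its generalized zero. This requires showing that the perturbed zeros converge, that their difference quotients are bounded, and that upper and lower estimates of these quotients have the same limit.

Later arguments make more use of the special form of $U_\alpha$. In their study of the expectile process, Zwingmann and Holzmann \cite[Lemmas 9 and 14]{ZH} express the increments of $\cU_\alpha(F)^{-1}$ through an average of $F$ over an interval with an implicitly defined endpoint. They prove convergence of the endpoint and then of the average. The closest work known to us is that of Yomakou et al.\ \cite[Proposition S.4.1]{YTT}, who prove Hadamard differentiability for the $L^1$-norm directly, and uniformly over a range of levels. They also localize the perturbed expectile first and then estimate on the interval between the two expectiles.\footnote{Only parts of the supplement to \cite{YTT} were available to us, and our comparison is confined to the features named here.}

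The proof below dispenses with both the localization and the estimates at implicitly defined points. Since $U_\alpha$ has slope at least $\min\{\alpha,1-\alpha\}$, the distance from {\em any} number $t$ to $\cR_\alpha(G)$ is at most a constant times the residual $|\cU_\alpha(G)(t)|$. We take for $t$ the value predicted by the asserted derivative. The perturbed expectile then drops out in the first step, and what remains is the limit of an explicit expression.

The ingredients are classical. Bounding an error by a residual is standard for strongly monotone equations. For expectiles this bound occurs in the proof of \cite[Lemma 13]{ZH}, where it gives Lipschitz continuity in the level. Evaluating a monotone estimating equation at explicit nearby points is a device of Huber \cite{Huber} (see also \cite[Section 7.2.2]{Serfling}), and the point we choose is essentially a Newton step, as for one-step estimators \cite[Section 5.7]{vdV}. Our contribution is the observation that the residual bound at this one point proves the whole theorem.

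Section \ref{sec:reg} states the theorem together with a quantitative complement. Section \ref{sec:proof} contains the complete proof of the theorem, which relies on none of the works just cited. The complement is proved in Section \ref{sec:rest}.


\section{Regularity of the functional $\cR_\alpha$}\label{sec:reg}

We write $\bL_1$ for the space of Lebesgue integrable functions on $\R$, with norm $\|v\|_1:=\int|v(x)|\,dx$. Functions that agree almost everywhere are identified. The slope of $U_\alpha$ and its smallest value are denoted by
\[
    u:=(1-\alpha)\one_{(-\infty,0]}+\alpha\one_{(0,\infty)}
    \qquad\mbox{and}\qquad
    c:=\min\{\alpha,1-\alpha\},
\]
so that $0<c\le u\le1$.

\subsection{Differentiability}

The following notion is due to Beutner and Z\"ahle \cite{BZ}. We state the case of \cite[Definition 2.2]{KZ} in which all directions in $\bL_1$ are admitted.

\begin{definition}\label{def}
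A functional $\cR:\F_1\to\R$ is quasi-Hadamard differentiable at $F\in\F_1$ tangentially to $\bL_1\langle\bL_1\rangle$, with derivative $\dot\cR_F:\bL_1\to\R$, if $\dot\cR_F$ is continuous and
\[
    \frac{\cR(F+\varepsilon_nv_n)-\cR(F)}{\varepsilon_n}\longrightarrow\dot\cR_F(v)
\]
whenever $0<\varepsilon_n\to0$, $v_n\to v$ in $\bL_1$, and $F+\varepsilon_nv_n\in\F_1$ for all $n$.
\end{definition}

\begin{theorem}[Kr\"atschmer and Z\"ahle]\label{main}
Suppose that $F\in\F_1$ is continuous at $m:=\cR_\alpha(F)$. Then $\cR_\alpha$ is quasi-Hadamard differentiable at $F$ tangentially to $\bL_1\langle\bL_1\rangle$. Its derivative is the linear map
\begin{equation}\label{derivative}
    \dot\cR_{\alpha;F}(v):=-\frac{(1-\alpha)\int_{-\infty}^m v(x)\,dx+\alpha\int_m^\infty v(x)\,dx}{(1-2\alpha)F(m)+\alpha}\,,\qquad v\in\bL_1.
\end{equation}
\end{theorem}

\subsection{A bound for the remainder}

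For $F,G\in\F_1$ the number $\|G-F\|_1$ is finite; it is the Wasserstein-$1$ distance between $F$ and $G$. The next result is not needed for Theorem \ref{main}. It uses formula (\ref{derivative}), which makes sense for every $F\in\F_1$.

\begin{theorem}\label{bound}
Let $F,G\in\F_1$, and put $m:=\cR_\alpha(F)$, $\delta:=\|G-F\|_1$ and $\eta:=\sqrt\delta+\delta/c$. Then
\[
    \big|\cR_\alpha(G)-\cR_\alpha(F)-\dot\cR_{\alpha;F}(G-F)\big|
    \le\frac{|1-2\alpha|}{c^2}\,\delta\,\Big(\sqrt\delta+F(m+\eta)-F(m-\eta)\Big).
\]
\end{theorem}

\begin{remark}
(i) If $F$ is continuous at $m$, the right-hand side is $o(\delta)$ as $\delta\to0$. So (\ref{derivative}) is even a Fr\'echet derivative for the Wasserstein-$1$ metric. If $F$ is Lipschitz continuous near $m$, the remainder is $O(\delta^{3/2})$.

(ii) Let $\alpha$ range over a compact subset of $(0,1)$, and suppose that $F$ is continuous at every point of a compact set $M$ containing the corresponding expectiles. Then $c$ is bounded away from zero, and by compactness $\sup_{m\in M}(F(m+\eta)-F(m-\eta))\to0$ as $\eta\downarrow0$. Hence the remainder is $o(\delta)$ uniformly in $\alpha$.\hfill$\Diamond$
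\end{remark}


\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Auxiliary lemma}

We need the residual bound and the familiar expression of $\cU_\alpha$ by tail integrals (cf.\ \cite[(4)]{HK} or \cite[Lemma A.1]{KZ}). Both are proved here.

\begin{lemma}\label{lem}
For $G\in\F_1$ the function $\cU_\alpha(G)$ has a unique zero $\cR_\alpha(G)$, and for all $t\in\R$
\begin{align}
    c\,|\cR_\alpha(G)-t| &\le |\cU_\alpha(G)(t)|,\label{residual}\\
    \cU_\alpha(G)(t) &= \alpha\int_t^\infty(1-G(x))\,dx-(1-\alpha)\int_{-\infty}^tG(x)\,dx.\label{tails}
\end{align}
\end{lemma}

\begin{proof}
All difference quotients of $U_\alpha$ lie in $[c,1]$. Integrating with respect to $G$, we see that those of $\cU_\alpha(G)$ lie in $[-1,-c]$. This gives the unique zero and (\ref{residual}). For (\ref{tails}), integrate $(y-t)^+=\int_t^\infty\one_{\{y>x\}}\,dx$ and $(t-y)^+=\int_{-\infty}^t\one_{\{y\le x\}}\,dx$ with respect to $dG(y)$ and use Tonelli's theorem.
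\end{proof}

\subsection{Main part of the proof}

The denominator in (\ref{derivative}) equals $d:=(1-\alpha)F(m)+\alpha(1-F(m))\ge c$. Thus
\[
    \dot\cR_{\alpha;F}(v)=-\frac1d\int u(x-m)\,v(x)\,dx
\]
is a linear functional on $\bL_1$ of norm at most $1/c$.

Let $v,v_n,\varepsilon_n$ be as in Definition \ref{def}, and put $z:=\dot\cR_{\alpha;F}(v)$ and $t_n:=m+\varepsilon_nz$. Apply (\ref{residual}) and then (\ref{tails}) with $G=F+\varepsilon_nv_n$ and $t=t_n$. After division by $\varepsilon_n$ this reads
\begin{equation}\label{key}
    c\,\bigg|\frac{\cR_\alpha(F+\varepsilon_nv_n)-m}{\varepsilon_n}-z\bigg|
    \le\bigg|\frac{\cU_\alpha(F)(t_n)}{\varepsilon_n}-\int u(x-t_n)\,v_n(x)\,dx\bigg|.
\end{equation}

The function $\cU_\alpha(F)$ vanishes at $m$. By (\ref{tails}) and the continuity of $F$ at $m$, it has derivative $-d$ there. So the first term on the right of (\ref{key}) tends to $-zd$.

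In the second term, replacing $v_n$ by $v$ causes an error of at most $\|v_n-v\|_1\to0$. Since $|u|\le 1$ and $u(x-t_n)\to u(x-m)$ for $x\ne m$, dominated convergence shows that this term tends to $\int u(x-m)v(x)\,dx=-zd$ as well.

Hence the right-hand side of (\ref{key}) tends to zero, and Theorem \ref{main} follows.\qed


\section{Proof of Theorem \ref{bound}}\label{sec:rest}

We may assume $\delta>0$. Let $d$ be as above and put $h:=\dot\cR_{\alpha;F}(G-F)$, so that $|h|\le\delta/c$. Subtracting (\ref{tails}) for $F$ from (\ref{tails}) for $G$ at $t=m$ gives $\cU_\alpha(G)(m)=hd$. Using (\ref{tails}) again, with oriented integrals if $h<0$, we find
\begin{align*}
    \cU_\alpha(G)(m+h)
    &=hd-\int_m^{m+h}\big(\alpha+(1-2\alpha)G(x)\big)\,dx\\
    &=(1-2\alpha)\int_m^{m+h}\big(F(m)-G(x)\big)\,dx.
\end{align*}
The residual bound (\ref{residual}) at $t=m+h$ therefore yields
\begin{equation}\label{local}
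    |\cR_\alpha(G)-m-h|\le\frac{|1-2\alpha|}{c^2}\,\delta\sup_{|x-m|\le\delta/c}|G(x)-F(m)|.
\end{equation}
To bound the supremum we use the usual comparison of the L\'evy and Wasserstein metrics. As $F$ and $G$ are non-decreasing,
\[
    G(x)\le\frac1{\sqrt\delta}\int_x^{x+\sqrt\delta}G(y)\,dy\le F(x+\sqrt\delta)+\sqrt\delta,
\]
and likewise $G(x)\ge F(x-\sqrt\delta)-\sqrt\delta$. For $|x-m|\le\delta/c$ it follows that
\[
    F(m-\eta)-\sqrt\delta\le G(x)\le F(m+\eta)+\sqrt\delta.
\]
Since $F(m-\eta)\le F(m)\le F(m+\eta)$, the supremum in (\ref{local}) is at most $\sqrt\delta+F(m+\eta)-F(m-\eta)$.\qed


\end{document}
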